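\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}

\title{An Online Instrumental-Variable Newton Method for Stochastic Optimization with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the performatively stable points of a time-varying stochastic problem in $\real^d$ can be tracked from sampled gradients. Let $\varphi$ be the drift per step, $\nu$ the noise level, $\beta$ the smoothness constant, $\mu$ the stability margin, and $\kappa=\beta/\mu$. Tuned online stochastic gradient descent has error of order $(\varphi\nu^2/\mu^2)^{1/3}+\kappa\varphi$. We propose a Newton-type method that splits each mini-batch into three parts. For unbiased sub-Weibull errors and $d\lesssim\sqrt\kappa$, its error is at most $(\varphi\nu(\nu+d\beta\varphi)/\mu^2)^{1/3}+d\sqrt\kappa\,\varphi$ with high probability, up to logarithmic factors. As the margin vanishes, the error thus grows like $\mu^{-2/3}$ instead of $\mu^{-1}$. This exponent is optimal, and the whole bound is minimax optimal up to logarithmic factors when $\nu\ge d\beta\varphi$. We also show that, if the problem may react to the decisions, no method that sees only the mini-batch average can offer the same guarantee.
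\end{abstract}

\begin{IEEEkeywords}
Stochastic optimization, online algorithms, performative prediction.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper is concerned with sequences of stochastic optimization problems in which the data respond to the decision. The goal is to follow the points defined by\footnote{\textit{Notation.} $\|\cdot\|$ is the Euclidean or the operator norm, $\|v\|_P^2:=v^\top Pv$, and $\preceq$ is the semidefinite order. We write $\proj_S$ for the Euclidean projection onto $S$ and $W_1$ for the Wasserstein-1 distance. The letter $C$, without a subscript, is an absolute constant that may change from line to line.}
\begin{equation}\label{eq:stable}
\bar x_t\in\arg\min_{x\in C_t}\ \underset{z\sim D_t(\bar x_t)}{\EX}[\ell_t(x,z)],\qquad t=0,1,\dots,
\end{equation}
where $\ell_t$ is a loss, $C_t\subseteq\real^d$ is a constraint set, and $D_t(x)$ is the distribution induced by the decision $x$. Such points are called \emph{performatively stable}~\cite{perdomo}. At time $t$ an algorithm deploys a single decision $x_t$, receives a mini-batch from $D_t(x_t)$, and incurs the error $e_t:=\|x_t-\bar x_t\|$.

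Suppose that the loss is $\alpha$-strongly convex and $\beta$-smooth and that $D_t$ is $\varepsilon$-Lipschitz. The difficulty of the problem is then governed by the margin $\mu=\alpha-\varepsilon\beta$ and by $\kappa=\beta/\mu$. Strong decision dependence makes $\kappa$ large even when the loss is perfectly conditioned and the dimension is small. We ask how fast the tracking error must grow in this situation.

\textit{Prior Work:} Wood, Bianchin, and Dall'Anese~\cite{wood} analyzed online stochastic projected gradient descent (OSPGD) for~\eqref{eq:stable}, building on~\cite{perdomo,dx}. If $\bar x_t$ moves by at most $\varphi$ per step and the gradient errors are sub-Weibull with parameters $(\theta,\nu)$, their main theorem gives a steady-state error of order
\begin{equation}\label{eq:wood}
\log^\theta(2/\delta)\,\big(\nu/\mu+\kappa\varphi\big)
\end{equation}
with probability $1-\delta$. For unbiased gradients, the best bound we know is due to Cutler, Drusvyatskiy, and Harchaoui~\cite{cutler}. With a tuned step size they obtain
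\begin{equation}\label{eq:cutler}
(\varphi\nu^2/\mu^2)^{1/3}+\kappa\varphi
\end{equation}
in root mean square, with high-probability versions for sub-Gaussian noise. The first term is statistical; lower bounds of this type appear in~\cite{besbes,khod}. The second dominates throughout the high drift-to-noise regime $\nu\le\sqrt\kappa\,\beta\varphi$, and it is tight for gradient descent~\cite[Thm.~3.2]{madden}. The long-step method of~\cite{madden} has error of order $\sqrt\kappa\,\varphi$. However, it repeatedly evaluates exact gradients of a past cost, whereas a past map $D_t$ cannot be sampled at new decisions.

More recently, \cite{sahu} showed that momentum can worsen tracking under drift, \cite{lee} derived dynamic regret bounds for partially performative problems, and \cite{khod} treated drifting affine contractions. The upper and lower bounds in~\cite{khod} match when the step size balancing drift and noise is admissible, that is, in the low drift-to-noise regime.

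\textit{Contributions:} C1) We introduce an online instrumental-variable Newton (OIVN) method that uses three samples per step. Up to logarithmic factors, for $d\lesssim\sqrt\kappa$ and unbiased sub-Weibull errors, it satisfies
\begin{equation}\label{eq:intro}
e_t\lesssim\Big(\frac{\varphi\nu(\nu+d\beta\varphi)}{\mu^2}\Big)^{1/3}+d\sqrt\kappa\,\varphi
\end{equation}
with high probability after a transient. For $\nu\ge d\beta\varphi$, this is~\eqref{eq:cutler} with the term $\kappa\varphi$ removed, and it is minimax optimal. C2) We prove that every method that sees only the mini-batch average has error at least of order $\min\{\kappa\varphi,(d\varphi\nu^2/\mu^2)^{1/3}\}$, when $d\gtrsim\log\kappa$ and the problem may react to the decisions. Splitting the mini-batch can therefore gain a power of $\kappa$.

Relative to~\cite{wood,cutler}, we change the algorithm, and the gain requires $d$ to be small compared with $\sqrt\kappa$. The method needs bounds on the drift, the noise, and the initial error, and its guarantee depends logarithmically on the horizon.

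Several ingredients are classical. Ellipsoidal metrics for contractions appear in~\cite{sikorski}. The log-determinant argument comes from the online Newton step~\cite{hazan}, and adding a multiple of the identity to handle drift is the Kalman-type device of~\cite{moroshko}. Pairing a measurement with an independent one is the instrumental-variable principle~\cite{soderstrom}. We also use the trace-exponential method of~\cite{ahlswede} and an induction on high-probability events as in~\cite{gorbunov}.

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:oivn} presents and analyzes the OIVN, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The first two assumptions are those of~\cite{wood}, with uniform constants.

\begin{assumption}[\textbf{\textit{Regularity}}]\label{as:reg}
For each $t$, the set $C_t$ is nonempty, closed, and convex; $\ell_t(\cdot,z)$ is $\alpha_t$-strongly convex; $\nabla_x\ell_t(x,z)$ is $\beta_t$-Lipschitz in each of $x$ and $z$; and the distributions $D_t(x)$ have finite first moments, with $W_1(D_t(x),D_t(x'))\le\varepsilon_t\|x-x'\|$ on $\real^d$.
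\end{assumption}

\begin{assumption}[\textbf{\textit{Margin and Drift}}]\label{as:drift}
There are $\beta,\mu,\varphi>0$ such that $\beta_t\le\beta$, $\alpha_t-\varepsilon_t\beta_t\ge\mu$, and $\|\bar x_{t+1}-\bar x_t\|\le\varphi$ for all $t$.
\end{assumption}

We set $\kappa:=\beta/\mu$, $\gamma:=1/\kappa$, and $F_t(x):=\EX_{z\sim D_t(x)}[\nabla_x\ell_t(x,z)]$. The following fact is known~\cite{dx,wood}.

\begin{lemma}[\textbf{\textit{Contraction}}]\label{lem:contr}
The map $x\mapsto x-F_t(x)/\beta$ is $(1-\gamma)$-Lipschitz, and $\bar x_t$ is the unique solution of $x=\proj_{C_t}(x-F_t(x)/\beta)$.
\end{lemma}
\begin{proof}
With the distribution frozen, the gradient step is $(1-\alpha_t/\beta)$-Lipschitz. Replacing $D_t(x)$ by $D_t(x')$ changes the expected gradient by at most $\beta_t\varepsilon_t\|x-x'\|$. This proves the first claim. The fixed-point equation is the optimality condition for~\eqref{eq:stable}, and Banach's theorem applies.
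\end{proof}

\textit{Sampling model.} As in~\cite{cutler}, the problem may be random and may depend on the decisions made so far, including $x_t$. A fixed sequence of problems is a special case. Let $\{\mathcal F_t\}$ be a filtration such that $x_t$, $(\ell_t,D_t,C_t)$, and all samples drawn before time $t$ are $\mathcal F_t$-measurable. We write $\EX_t:=\EX[\,\cdot\mid\mathcal F_t]$.

\begin{assumption}[\textbf{\textit{Sub-Weibull Samples}}]\label{as:noise}
At time $t$ there are three estimates $g_t^1,g_t^2,g_t^3$ of $F_t(x_t)$, which are i.i.d.\ given $\mathcal F_t$. For some $\theta,\nu>0$ and $b\ge0$, and all $k\ge1$,
\[
\big(\EX_t\|g_t^1-F_t(x_t)\|^k\big)^{1/k}\le\nu k^\theta,\quad
\|\EX_tg_t^1-F_t(x_t)\|\le b.
\]
\end{assumption}

The moment bound is the conditional form of the sub-Weibull property~\cite{vlad}. The main example, in which $b=0$, is obtained by averaging $\nabla_x\ell_t(x_t,z)$ over each third of a mini-batch from $D_t(x_t)$.

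\section{Online Instrumental-Variable Newton Method}\label{sec:oivn}

\subsection{The algorithm}

Fix a horizon $T\ge1$, a level $\delta\in(0,1)$, a bound $r_0\ge e_0$, and a memory length $\tau>1$. Let $K$ be a large absolute constant, and define
\begin{gather}
L:=\log(4d\kappa T/\delta),\quad \sigma:=e\nu(3L)^\theta,\quad \rho:=1/\tau,\nonumber\\
\frac{R_t^2}{K^2}:=\Big(1-\frac\rho2\Big)^tr_0^2+(\tau^2+d\kappa\sqrt\tau)\varphi^2+\frac{L\sigma^2}{\mu^2\tau}+\frac{b^2}{\mu^2}.\label{eq:R}
\end{gather}
The remaining parameters are $\Gamma_t:=\gamma R_t^2$ and
\[
\eta_t:=\frac1{16\Gamma_t\sqrt\tau},\quad h:=\frac{32\kappa}\tau,\quad
q:=\min\Big\{\frac1{Kd\sqrt\tau},\frac\kappa{\tau^2}\Big\}.
\]

The method stores a vector $y_t$ and a matrix $P_t\succeq0$, with $y_0=x_0$ and $P_0=\frac h2I$. At time $t\ge1$ it deploys $x_t=\proj_{C_{t-1}}(y_t)$, so its decisions are feasible in the same sense as those of the OSPGD. At every $t\ge0$ it forms
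\begin{gather*}
u_t^j=y_t-\proj_{C_t}(x_t-g_t^j/\beta),\qquad j=1,2,3,\\
\omega_t=\min\big\{1,\sqrt{\Gamma_t}/\|u_t^3\|_{P_t}\big\},\quad a_t=\omega_tu_t^1,\quad p_t=\omega_tu_t^2,
\end{gather*}
with $\omega_t=1$ if the denominator vanishes, and it updates
\begin{subequations}\label{eq:oivn}
\begin{align}
y_{t+1}&=y_t-P_ta_t,\\
Q_t&=(I-\eta_tP_tp_ta_t^\top)P_t(I-\eta_tP_tp_ta_t^\top)^\top,\label{eq:Q}\\
P_{t+1}&=(1-\rho)^{-1}Q_t(I+\tfrac\gamma4Q_t)^{-1}+qI.\label{eq:P}
\end{align}
\end{subequations}
One step takes four projections and $O(d^3)$ arithmetic operations.

\subsection{Bounds in high probability}

\begin{theorem}[\textbf{\textit{Tracking Error of OIVN}}]\label{thm:main}
There is an absolute constant $K$ with the following property. Let Assumptions~\ref{as:reg}--\ref{as:noise} hold, and let $(KdL)^2\le\tau\le\kappa$. Then, with probability at least $1-\delta$, the decisions generated by~\eqref{eq:oivn} satisfy
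\[
e_t\le2R_t\qquad\text{for all }t\le T.
\]
\end{theorem}

We comment on the result and then turn to its proof.

\begin{remark}
The OSPGD with step size $1/(\mu\tau)$ has squared error of order $\tau^2\varphi^2+\nu^2/(\mu^2\tau)$~\cite{cutler}, but stability forces $\tau\gtrsim\kappa$. This is the origin of the term $\kappa\varphi$ in~\eqref{eq:wood} and~\eqref{eq:cutler}. Theorem~\ref{thm:main} extends the trade-off to memories as short as $(KdL)^2$, at the price of the term $d\kappa\sqrt\tau\varphi^2$. The time constant of the transient also drops from order $\kappa$ to order $\tau$.
\end{remark}

\begin{remark}
Let $w=y_t-\bar x_t$ and $\bar u=\EX_tu_t^1$. A standard Newton-type update of the metric increases the Lyapunov function by a multiple of $\ip{u_t^1}{w}^2$, whose mean includes the noise variance. Update~\eqref{eq:Q} produces $\ip{u_t^1}{w}\ip{u_t^2}{w}$ instead. Its mean is $\ip{\bar u}{w}^2$, which the descent term can absorb. The third sample keeps the weight $\omega_t$ independent of both factors.
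\end{remark}

\begin{remark}
The error model of~\cite{wood} has one estimate $g_t$ per step and allows arbitrary dependence. In that model, Markov's inequality shows that all errors before time $T$ are at most $\sigma$ with probability at least $1-\delta$. Each such realization is a deterministic instance of Assumption~\ref{as:noise}, with $g_t^j=g_t$ and with $\sigma$ in place of $\nu$ and $b$. Taking $\tau=(KdL)^2\le\kappa$ gives the error $\nu/\mu+d\sqrt\kappa\,\varphi$ up to logarithmic factors, to be compared with~\eqref{eq:wood}.
\end{remark}

Three lemmas prepare the proof. The constants $C$ below do not depend on $K$.

We \emph{truncate} an estimate by replacing it with $F_t(x_t)$ if its error exceeds $\sigma$. This is only a device of the analysis. By Markov's inequality with $k=3L$, each replacement has conditional probability at most $e^{-3L}$. In all three lemmas, the step at time $t$ is computed from the truncated estimates, which are still conditionally i.i.d. We put
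\[
w_t:=y_t-\bar x_t,\quad s:=\sigma/\beta,\quad \Delta:=\varphi^2+2s^2+2\gamma b^2/\mu^2 .
\]

\begin{lemma}[\textbf{\textit{Residuals}}]\label{lem:res}
Let $\bar u_t:=\EX_tu_t^1$. Any two of the vectors $u_t^1,u_t^2,u_t^3,\bar u_t$ are within distance $2s$. Moreover, $e_t^2\le\|w_t\|^2+\varphi^2$ and
\begin{equation}\label{eq:res}
2\ip{\bar u_t}{w_t}\ge\|\bar u_t\|^2+\gamma\|w_t\|^2-\Delta .
\end{equation}
\end{lemma}
\begin{proof}
All four vectors are within distance $s$ of $y_t-\proj_{C_t}(x_t-F_t(x_t)/\beta)$. Next, $e_0=\|w_0\|$. For $t\ge1$ we have $\ip{y_t-x_t}{x_t-\bar x_{t-1}}\ge0$, because $\bar x_{t-1}\in C_{t-1}$. Hence
\[
\|w_t\|^2\ge e_t^2+\|y_t-x_t\|^2-2\varphi\|y_t-x_t\|\ge e_t^2-\varphi^2 .
\]
By the Cauchy--Schwarz inequality, the truncated estimates have bias at most $b':=b+\sigma e^{-3L/2}$. Note that $\kappa b'^2/\beta^2\le2\gamma b^2/\mu^2+s^2$. Jensen's inequality, nonexpansiveness of the projection, and Lemma~\ref{lem:contr} give
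\begin{align*}
\|w_t-\bar u_t\|^2&\le\EX_t\|\proj_{C_t}(x_t-g_t^1/\beta)-\bar x_t\|^2\\
&\le(1-\gamma)^2e_t^2+2(1-\gamma)e_tb'/\beta+s^2\\
&\le(1-\gamma)e_t^2+\kappa b'^2/\beta^2+s^2\\
&\le(1-\gamma)\|w_t\|^2+\Delta .
\end{align*}
Expanding the left-hand side proves~\eqref{eq:res}.
\end{proof}

Define $\Lambda(P):=\log\det(I+16P)$ and
\[
V_t:=\|w_t\|^2_{P_t^{-1}},\qquad \Psi_t:=V_t+(16/\eta_t)\Lambda(P_t).
\]
The induction will maintain the conditions
\begin{equation}\label{eq:inv}
0\prec P_t\preceq hI,\qquad V_t\le\tau\Gamma_t/32 ,
\end{equation}
which imply $\|w_t\|^2\le hV_t\le R_t^2$. Let $Z:=4hs^2=128\gamma\sigma^2/(\mu^2\tau)$. Since $\tau\le\kappa$, we have $2s^2\le Z$. Thus~\eqref{eq:R} and the definition of $q$ yield
\begin{equation}\label{eq:small}
Z\le\frac{128\,\Gamma_t}{K^2L},\qquad \Delta+\frac{\varphi^2}q\le\frac{C\,\Gamma_t}K .
\end{equation}

We drop the index $t$ when it is clear. Assume~\eqref{eq:inv}, and set
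\begin{gather*}
\bar a:=\omega\bar u,\qquad J:=\|\bar a\|_P^2,\\
m:=\max\{\|a\|_P,\|p\|_P,\|\omega u^3\|_P\}.
\end{gather*}
By Lemma~\ref{lem:res}, any two of $a,p,\omega u^3,\bar a$ are within $\sqrt Z\le\sqrt\Gamma$ in the norm $\|\cdot\|_P$. Since $\|\omega u^3\|_P\le\sqrt\Gamma$, it follows that
\begin{equation}\label{eq:m}
m^2\le2J+2Z,\quad \max\{m^2,J\}\le4\Gamma,\quad \eta m^2\le\tfrac14 .
\end{equation}
In particular, $B:=I-\eta Ppa^\top$ is invertible and $\|BP^{1/2}\|\le\frac54\sqrt h$, so $0\prec Q\preceq2hI$. Expanding~\eqref{eq:Q} gives
\begin{equation}\label{eq:X}
Q-P=-\eta P(pa^\top+ap^\top)P+\eta^2\|a\|_P^2\,Ppp^\top P .
\end{equation}

\begin{lemma}[\textbf{\textit{Descent}}]\label{lem:descent}
If~\eqref{eq:inv} holds at time $t$, then
\[
\Psi_{t+1}\le(1-\rho)(\Psi_t+M_t)+C\,\Gamma_t/K,
\]
where $M_t$ is $\mathcal F_{t+1}$-measurable, $\EX_tM_t=0$, and $|M_t|\le5sR_t$.
\end{lemma}
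\begin{proof}
\textit{Step 1: the quadratic term.} Let $w':=w-Pa$. By the Sherman--Morrison formula, $B^{-1}w'=w-P(a-\zeta p)$, where
\[
\zeta:=\frac{\eta(\ip aw-\|a\|_P^2)}{1-\eta\,a^\top Pp}=\eta\ip aw+\eta\big(\zeta\,a^\top Pp-\|a\|_P^2\big).
\]
Both $\eta|\ip aw|$ and $\eta|\ip pw|$ are at most $\eta m\sqrt V\le\frac18$. Hence $|\zeta|\le\frac43(\frac18+\frac14)=\frac12$. With $k:=1-\eta\ip pw\in[\frac78,\frac98]$, we obtain
\begin{align}
\|w'\|^2_{Q^{-1}}&=V-2\ip aw+2\zeta\ip pw+\|a-\zeta p\|_P^2\nonumber\\
&\le V-2k\ip aw+\tfrac38m^2+\tfrac94m^2 .\label{eq:quad}
\end{align}
Let $M_t:=-2k\omega\ip{u^1-\bar u}{w}$. Given $\mathcal F_t$, the factor $k\omega$ depends only on $g^2$ and $g^3$. Therefore $\EX_tM_t=0$, and $|M_t|\le5sR_t$. By~\eqref{eq:res},
\[
-2k\ip aw\le M_t-\tfrac12\|\bar a\|^2-\tfrac{\omega\gamma}2\|w\|^2+2\Delta .
\]
If $\omega<1$, then $m^2\ge\Gamma\ge\gamma\|w\|^2$. Thus $(1-\omega)\gamma\|w\|^2\le m^2$ in all cases. Also, $\gamma h=32/\tau\le1$ gives $\frac\gamma4\|w'\|^2\le\frac\gamma2\|w\|^2+\frac12m^2$. We combine these bounds with~\eqref{eq:quad} and use $4m^2\le8J+8Z$. For $A:=Q^{-1}+\frac\gamma4I$, the result is
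\begin{equation}\label{eq:step1}
\|w'\|_A^2\le V+M_t-\tfrac12\|\bar a\|^2+8J+8Z+2\Delta .
\end{equation}

\textit{Step 2: the determinant.} Let $H:=P(P+\frac1{16}I)^{-1}P$, so that $P-\frac1{16}I\preceq H\preceq P$. Concavity of $\Lambda$, together with~\eqref{eq:m} and~\eqref{eq:X}, gives
\[
\Lambda(Q)-\Lambda(P)\le\eta\big(-2a^\top Hp+\tfrac14\|p\|_H^2\big).
\]
Here $\|p\|_H^2\le2\|\bar a\|_H^2+2Z$, and
\[
2a^\top Hp=2\big\|\tfrac{a+p}2\big\|_H^2-2\big\|\tfrac{a-p}2\big\|_H^2\ge\|\bar a\|_H^2-4Z .
\]
Since $\|\bar a\|_H^2\ge J-\frac1{16}\|\bar a\|^2$, we get
\[
(16/\eta)\big(\Lambda(Q)-\Lambda(P)\big)\le-8J+\tfrac12\|\bar a\|^2+72Z .
\]
Adding~\eqref{eq:step1} cancels the terms in $J$ and $\bar a$:
\begin{equation}\label{eq:step2}
\|w'\|_A^2+(16/\eta)\Lambda(Q)\le\Psi_t+M_t+80Z+2\Delta .
\end{equation}

\textit{Step 3: the drift.} For $X,Y\succ0$, the identity $\|v\|_{X^{-1}}^2=\max_o\{2\ip ov-\|o\|_X^2\}$ implies
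\[
\|v+v'\|^2_{(X+Y)^{-1}}\le\|v\|^2_{X^{-1}}+\|v'\|^2_{Y^{-1}}.
\]
We have $P_{t+1}=((1-\rho)A)^{-1}+qI$ and $\|w_{t+1}-w'\|\le\varphi$. Hence $V_{t+1}\le(1-\rho)\|w'\|_A^2+\varphi^2/q$.

For large $K$ we have $\Lambda(Q)\le d\log(1+32h)\le dL$. Comparing eigenvalues in~\eqref{eq:P} then gives
\begin{align*}
\Lambda(P_{t+1})&\le\Lambda(Q)+d(2\rho+16q)\\
&\le(1-\rho)\Lambda(Q)+d(3\rho L+16q).
\end{align*}
By the choices of $\tau$ and $q$,
\[
\frac{16d}\eta(3\rho L+16q)=256\,\Gamma\Big(\frac{3dL}{\sqrt\tau}+16dq\sqrt\tau\Big)\le\frac{C\,\Gamma}K .
\]
Since $\eta_{t+1}\ge\eta_t$ and $\Lambda\ge0$, the claim follows from~\eqref{eq:step2} and~\eqref{eq:small}.
\end{proof}

The increment~\eqref{eq:X} is in general indefinite, so the bound $P_t\preceq hI$ needs its own argument.

\begin{lemma}[\textbf{\textit{Growth of the Metric}}]\label{lem:metric}
Let $\lambda:=8L/h$. If~\eqref{eq:inv} holds at time $t$, then
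\[
\EX_t\tr e^{\lambda P_{t+1}}\le\tr e^{\lambda P_t}+d\,e^{4L}.
\]
\end{lemma}
\begin{proof}
Let $\EX'$ denote expectation given $\mathcal F_t$ and $g^3$. Put $X:=Q-P$, $v:=P\bar a$, and $Y:=vv^\top+hZI$. Under $\EX'$, the vectors $Pa$ and $Pp$ are independent with mean $v$. Each is within $\sqrt{hZ}$ of $v$, and all three have norm at most $2\sqrt{h\Gamma}$. From~\eqref{eq:m} and~\eqref{eq:X},
\[
\EX'X\preceq-2\eta vv^\top+8\eta^2\Gamma Y ,
\]
and, for every unit vector $o$,
\[
\|Xo\|\le5\eta\sqrt{h\Gamma}\,\big(|\ip vo|+\sqrt{hZ}\big).
\]
Consequently $X^2\preceq50\eta^2h\Gamma Y$ and $\lambda\|X\|\le120L\eta\Gamma\le1$, where we used $L\eta\Gamma\le1/(16K)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
\begin{align*}
\EX'e^{\lambda X}&\preceq I-2\lambda\eta vv^\top+408\lambda L\eta^2\Gamma Y\\
&\preceq\big(1+408\lambda L\eta^2\Gamma hZ\big)I\preceq e^{\lambda\rho h/4}I .
\end{align*}
The second inequality uses $408L\eta\Gamma\le2$. The third uses $\eta^2\Gamma=\rho/(256\Gamma)$ and~\eqref{eq:small}. The Golden--Thompson inequality states that $\tr e^{U+U'}\le\tr(e^Ue^{U'})$ for symmetric matrices. It yields
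\begin{equation}\label{eq:gt}
\EX_t\tr e^{\lambda Q}\le e^{\lambda\rho h/4}\tr e^{\lambda P}.
\end{equation}

The eigenvalues of $P_{t+1}$ are the images of those of $Q$ under the increasing function $f(x)=q+x/((1-\rho)(1+\gamma x/4))$. For $x\ge h/2$ we have $1+\gamma x/4\ge1+4\rho\ge(1-\rho)^{-2}$. Since $q\le\rho h/32$, this gives $f(x)\le q+(1-\rho)x\le x-\rho h/4$. Hence $f(x)\le\max\{x,h/2\}-\rho h/4$ for all $x\ge0$, and
\[
\tr e^{\lambda P_{t+1}}\le e^{-\lambda\rho h/4}\big(\tr e^{\lambda Q}+d\,e^{4L}\big).
\]
Together with~\eqref{eq:gt}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E_t\in\mathcal F_t$ be the event that no error before time $t$ exceeds $\sigma$ and that~\eqref{eq:inv} holds at times $0,\dots,t$. We have
\[
\Psi_0\le\gamma\tau r_0^2/16+256\,\Gamma_0\sqrt\tau\,dL\le C\tau\Gamma_0/K,
\]
so $\mathcal E_0$ holds surely. On $\mathcal E_t$, let $M_t$ and $\tilde P_{t+1}$ be computed from the truncated estimates at time $t$. Off $\mathcal E_t$, set $M_t=0$. We exclude three events.

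First, some error before time $T$ exceeds $\sigma$ with probability at most $3Te^{-3L}$.

Second, let $S_0:=de^{4L}=\tr e^{\lambda P_0}$ and $S_{t+1}:=\mathbf 1_{\mathcal E_t}\tr e^{\lambda\tilde P_{t+1}}$. For $t\ge1$ we have $\mathcal E_t\subseteq\mathcal E_{t-1}$, and $P_t=\tilde P_t$ on $\mathcal E_t$. Lemma~\ref{lem:metric} thus gives $\EX S_{t+1}\le\EX S_t+de^{4L}$. By Markov's inequality, $S_t>e^{8L}=e^{\lambda h}$ for some $1\le t\le T$ with probability at most $T(T+1)de^{-4L}$.

Third, let $N_t:=\sum_{i<t}(1-\rho)^{t-i}M_i$. By~\eqref{eq:R},
\begin{equation}\label{eq:slow}
R_i^2\le(1-\rho/2)^{i-t}R_t^2\qquad\text{for }i\le t .
\end{equation}
The squared bounds on the summands of $N_t$ therefore add up to at most $25s^2R_t^2\tau$. By the Azuma--Hoeffding inequality, $N_t>10sR_t\sqrt{\tau L}$ for some $t\le T$ with probability at most $Te^{-2L}$. Note that $sR_t\sqrt{\tau L}\le\tau\Gamma_t/K$ by~\eqref{eq:R}.

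The three probabilities sum to at most $\delta$. Suppose that none of these events occurs and that $\mathcal E_{t-1}$ holds for some $t\le T$. Then $P_t=\tilde P_t$, and $qI\preceq P_t\preceq hI$. Iterating Lemma~\ref{lem:descent} and using~\eqref{eq:slow}, we find
\begin{align*}
V_t\le\Psi_t&\le(1-\rho)^t\Psi_0+N_t+\frac CK\sum_{i<t}(1-\rho)^{t-1-i}\Gamma_i\\
&\le C\tau\Gamma_t/K .
\end{align*}
For large $K$ this is at most $\tau\Gamma_t/32$, so $\mathcal E_t$ holds. By induction $\mathcal E_T$ holds, and Lemma~\ref{lem:res} gives $e_t^2\le R_t^2+\varphi^2\le4R_t^2$ for all $t\le T$.
\end{proof}

Optimizing the memory length gives~\eqref{eq:intro}.

\begin{corollary}[\textbf{\textit{Tuned Memory}}]\label{cor:tuned}
Let Assumptions~\ref{as:reg}--\ref{as:noise} hold, and let $\hat\nu:=\sigma\sqrt L=3^\theta eL^{\theta+1/2}\nu$. Suppose that $\kappa\ge(KdL)^2$ and $\hat\nu\le\sqrt\kappa\,\beta\varphi$. Then there is $\tau\le\kappa$ such that, with probability at least $1-\delta$, for all $t\le T$,
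\[
\frac{e_t}{C}\le e^{-\frac t{4\tau}}r_0+\Big(\frac{\varphi\hat\nu(\hat\nu+d\beta\varphi)}{\mu^2}\Big)^{\frac13}+dL\sqrt\kappa\,\varphi+\frac b\mu ,
\]
where $C$ now absorbs the fixed constant $K$.
\end{corollary}
\begin{proof}
Put $N:=\hat\nu/\mu$, $\tau_1:=(N/\varphi)^{2/3}\le\kappa$, and $\tau_2:=(N^2/(d\kappa\varphi^2))^{2/3}$. Choose $\tau=\max\{(KdL)^2,\min\{\tau_1,\tau_2\}\}$. Then
\[
N^2/\tau\le(\varphi N^2)^{2/3}+(d\kappa\varphi^2N)^{2/3}.
\]
If $\tau=\min\{\tau_1,\tau_2\}$, the same expression bounds $(\tau^2+d\kappa\sqrt\tau)\varphi^2$. Otherwise that term is at most $2\kappa\tau\varphi^2=2\kappa(KdL)^2\varphi^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

If $\hat\nu\ge d\beta\varphi$, then $(\varphi\hat\nu^2/\mu^2)^{1/3}\ge(d\kappa)^{2/3}\varphi\ge d\sqrt\kappa\,\varphi$. For $b=0$, the steady-state error is then $(\varphi\nu^2/\mu^2)^{1/3}$ up to a power of $L$. The case $\hat\nu>\sqrt\kappa\,\beta\varphi$ reduces to this one, because $\beta$ is only an upper bound and can be increased until equality holds.

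\section{Lower Bounds}\label{sec:lower}

We now consider arbitrary algorithms, which may be randomized and may know the loss and all the constants. We say that an algorithm uses \emph{averaged feedback} if all it observes at time $t$ is $(g_t^1+g_t^2+g_t^3)/3$. The mini-batch OSPGD is of this kind, as are its momentum and adaptively preconditioned variants.

\begin{theorem}[\textbf{\textit{Limits on the Tracking Error}}]\label{thm:lower}
Let $\kappa\ge4$, $\theta\ge1/2$, and $T\ge1+\kappa+(\nu/(\mu\varphi))^{2/3}$. Consider the problems that satisfy Assumptions~\ref{as:reg}--\ref{as:noise} with $b=0$ and $x_0=\bar x_0=0$.
\begin{enumerate}
\item For every algorithm, there is a nonrandom problem for which, with probability at least $3/8$,
\[
e_T\ge\tfrac14(\varphi\nu^2/\mu^2)^{1/3}.
\]
\item Let $d\ge32\log\kappa$. For every algorithm with averaged feedback, there is a problem for which, with probability at least $1/2$,
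\[
e_T\ge\tfrac1{2000}\min\big\{\kappa\varphi,\ (d\varphi\nu^2/\mu^2)^{1/3}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1) is a standard two-point bound, included for completeness. It shows that Corollary~\ref{cor:tuned} is optimal up to a power of $L$ when $\nu\ge d\beta\varphi$. It also shows that the exponent in $\mu^{-2/3}$ is optimal as $\mu\to0$, for any fixed $d$, $\beta$, $\varphi$, and $\nu>0$.
\end{remark}

\begin{remark}
In part 2), the map $D_t$ is selected after $x_t$. Theorem~\ref{thm:main} covers such problems, but we do not claim part 2) for nonrandom ones. For $d\asymp\kappa^{1/3}$ and $\nu\asymp d\beta\varphi$, averaged feedback forces an error of order $\kappa\varphi$. The OIVN achieves $\kappa^{8/9}\varphi$ from the same samples, up to a power of $L$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_t=\real^d$, $\ell_t(x,z)=\frac\beta2\|x-z\|^2$, and one sample per estimate. Let $D_t(x)$ be the law of $U_t(x)+\xi o_t$, where $U_t$ is $(1-\gamma)$-Lipschitz, $\xi\sim\mathcal N(0,1)$, and $\|o_t\|\le\nu/\beta$. Then $\alpha_t=\beta_t=\beta$, $\varepsilon_t=1-\gamma$, and $\bar x_t$ is the fixed point of $U_t$. Assumption~\ref{as:noise} holds because $(\EX|\xi|^k)^{1/k}\le\sqrt k$.

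In both parts $\bar x_t$ rests at $0$ until time $T-n$, for some $n\le T$. We shift time so that $\bar x_t=t\varphi v$ for $0\le t\le n$, where $v$ is a unit vector. The observations up to the new time $0$ do not depend on $v$.

1) Let $v=\pm v_0$ for a fixed unit vector $v_0$. Take $U_t(x)=(1-\gamma)x+\gamma\bar x_t$ and $o_t=\nu v_0/\beta$. By the chain rule, the Kullback--Leibler divergence between the two laws of the observations before time $n$ is
\[
\sum_{t<n}\frac{3(2\mu t\varphi)^2}{2\nu^2}\le\frac{6\mu^2\varphi^2(n-1)^3}{\nu^2}.
\]
This is at most $1/8$ for $n=1+\lfloor(\nu^2/(48\mu^2\varphi^2))^{1/3}\rfloor$. By Pinsker's inequality, the total variation distance is at most $1/4$. The two targets are $2n\varphi$ apart, so $\PR(e_n\ge n\varphi)\ge3/8$ for one of the signs.

2) Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and set
\begin{gather*}
n=1+\big\lfloor10^{-3}\min\{\kappa,(d\nu^2/(\mu\varphi)^2)^{1/3}\}\big\rfloor\le\kappa,\\
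s_t^2=\min\big\{\nu^2/(3\beta^2),\ \gamma t^2\varphi^2/(16d)\big\}.
\end{gather*}
At time $t\ge1$, put $w=x_t-\bar x_t$ and $\hat w=w/\|w\|$, with $\hat w$ an arbitrary unit vector if $w=0$. Draw an independent $\chi_t\sim\mathcal N(0,I_d)$, and define
\[
u=2\gamma w+s_t(I-\hat w\hat w^\top)\chi_t,\qquad o_t=\sqrt3\,s_t\hat w .
\]
Call the time $t$ \emph{regular} if $\|w\|>t\varphi/2$ and $\|\chi_t\|^2\le4d$. At a regular time,
\[
\|w-u\|^2\le\big((1-2\gamma)^2+\gamma\big)\|w\|^2\le(1-\gamma)^2\|w\|^2 .
\]
We may therefore take $U_t(x)=\bar x_t+(w-u)\ip w{x-\bar x_t}/\|w\|^2$, which gives $F_t(x_t)=\beta u$. At all other times we take $U_t\equiv\bar x_t$.

Consider the ideal experiment in which the estimates are $\beta(u-\xi^jo_t)$, with independent $\xi^j\sim\mathcal N(0,1)$, at every $t\ge1$. It can be coupled with the real experiment so that the two agree until the first irregular time. In the ideal experiment, the sampling noise supplies exactly the variance that $u$ lacks along $\hat w$. Given $v$ and the past, the averaged feedback divided by $\beta$ thus has law $\mathcal N(2\gamma(x_t-\bar x_t),s_t^2I_d)$.

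Let $\PR$ be the ideal joint law of $v$, the decisions, and the feedback before time $n$. Let $\mathbb Q$ be the same law with $2\gamma x_t$ as the mean. Then
\begin{align*}
\mathrm{KL}(\PR\|\mathbb Q)&=\sum_{t=1}^{n-1}\frac{2\gamma^2t^2\varphi^2}{s_t^2}\\
&\le32\gamma d(n-1)+\frac{6\mu^2\varphi^2(n-1)^3}{\nu^2}\le0.04\,d .
\end{align*}
Let $E$ be the event that $\|x_t-\bar x_t\|\le t\varphi/2$ for some $1\le t\le n$. This inequality implies $\ip{x_t/\|x_t\|}v\ge\sqrt3/2$. Under $\mathbb Q$ the decisions are independent of $v$, so Hoeffding's inequality gives $\mathbb Q(E)\le ne^{-3d/8}\le e^{-d/4}$. Since $d\ge44$, Fano's inequality in the form of~\cite{fano} yields
\[
\PR(E)\le\frac{\mathrm{KL}(\PR\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac14 .
\]
By Gaussian concentration, $\|\chi_t\|^2>4d$ for some $t\le n$ with probability at most $ne^{-d/2}\le1/4$. Hence all the times $1,\dots,n$ are regular with probability at least $1/2$. On that event, $e_n>n\varphi/2$ in the real experiment.
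\end{proof}

\section{Conclusions}\label{sec:concl}

The term $\kappa\varphi$ in the known tracking bounds for~\eqref{eq:stable} can be avoided with sampled gradients when the dimension is below $\sqrt\kappa$. With three samples per step, the OIVN has an error that grows like $\mu^{-2/3}$. It attains the statistical rate, up to logarithmic factors, as soon as $\nu\ge d\beta\varphi$, whereas the OSPGD requires $\nu\gtrsim\sqrt\kappa\,\beta\varphi$. We have not determined the optimal dependence on $d$ and $\nu$ below this threshold, nor whether two samples per step suffice. The constant $K$ has not been optimized, and we report no numerical experiments.

\end{document}
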